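# The Exact Bias of Power Mean Backups in Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Monte-Carlo Tree Search (MCTS) with the power mean backup of Power-UCT. Its original analysis states a root bias of order $(\log n/n)^{1/p}$ after $n$ simulations. That analysis has a known gap, and later versions with a different selection rule achieve $O(n^{-1/2})$. We determine the best possible bias of this backup, including the leading constant. For every finite $p\ge1$ and every finite stochastic tree $\nu$, we give a selection rule with bias $(c_p(\nu)+o(1))\log n/n$, and show that no rule which converges fast on all instances does better. The constant decreases in $p$ and is of order $1/p$, whereas the original bound deteriorates with $p$. More generally, a failure probability of $e^{-g(n)}$ costs a bias of exactly $(c_p(\nu)+o(1))g(n)/n$. Rewards are arbitrary bounded variables, and optimal actions need not be unique.

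## 1 Introduction

MCTS estimates the value of a state by simulating trajectories and propagating their outcomes to the root. UCT [Kocsis and Szepesvári, 2006] propagates averages, so every exploratory simulation pulls the estimate down. Power-UCT [Dam et al., 2020] reduces this effect with a power mean of order $p$. Its main result, Theorem 7, concerns a tree of depth $D$ and branching factor $K$ with payoffs in $[0,1]$. It states that the failure probability tends to zero and that the bias is

$$O\big(KD(\log n/n)^{1/p}+K^D n^{-1/p}\big).\tag{1}$$

This bound worsens as $p$ grows, so it does not explain why a power mean should help. Its proof also inherits a gap from the analysis of UCT [Shah et al., 2022]. The known repair changes the selection rule and gives $O(n^{-1/2})$, a rate that does not depend on $p$ [Dam et al., 2024].

We keep the backup of Power-UCT unchanged and ask how small its bias can be under any selection rule. We make three contributions:

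1. We show that the bias is governed by a convex function of how simulations are allocated below suboptimal actions. This yields a lower bound with an explicit constant $c_p(\nu)$.
2. We give a selection rule with bias $(c_p(\nu)+o(1))\log n/n$ for every finite $p$. It also attains the optimal trade-off between bias and failure probability.
3. We prove that $c_p(\nu)$, unless it is zero, is strictly decreasing in $p$ and of order $1/p$. We compute it in closed form for the trees of (1).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 defines the constant and the algorithm. Section 5 states the results and Section 6 evaluates them on examples. The remaining proofs are in the Appendix.

## 2 Related Work

The regret of UCB1 has only polynomial tails [Audibert et al., 2009]. Shah et al. [2022] observed that this breaks the induction used for UCT, and obtained the rate $O(n^{-1/2})$ with a polynomial bonus. Dam et al. [2024] extended this to power means in stochastic trees, with a running-average variant of the action-value update. Tran et al. [2026] proved the same rate for graph search. These are the closest results to ours.

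For $p=1$, the bias is the expected regret divided by $n$. Exact regret constants go back to Lai and Robbins [1985], Burnetas and Katehakis [1996] and Graves and Lai [1997]. For Markov Decision Processes (MDPs), see Tirinzoni et al. [2021], Dong and Ma [2023], who assume a unique optimal policy, and Boone [2025]. Our $c_1$ is a constant of this type. The tension between regret and identification in bandits is studied by Zhong et al. [2021] and, with exact constants at fixed confidence, by Yang et al. [2026].

For $p>1$, the estimate is not a sum over simulations, and these results do not apply. The new part of our work is the analysis of this nonlinear cost.

We borrow several tools. Our index extends empirical KL-UCB [Cappé et al., 2013]. Its analysis uses the duality of Honda and Takemura [2010] and the mixture martingales and count-dependent thresholds of Agrawal et al. [2021], through an inequality of Cover and Ordentlich [1996]. Planning exploration from a short pilot phase follows Lattimore and Szepesvári [2017] and Dong and Ma [2023]. Our plans are the sequence form of von Stengel [1996].

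## 3 Background

We describe the search model, the original selection rule, and the properties of the power mean that we need.

### 3.1 Monte-Carlo Tree Search

The search runs on a finite tree with root $s_0$ and depth $D$. A node $s$ of depth $h(s)<D$ has a nonempty set $A(s)$ of at most $K$ edges (actions). An edge $e\in A(s)$ has depth $h(e)=h(s)$ and a finite nonempty set $\mathrm{Ch}(e)$ of children. Let $\mathcal E$ be the set of edges, and write $f\succeq e$ if $f$ is $e$ or lies below it.

An *instance* $\nu$ gives each edge a law $\nu_e$ on $[0,R_{h(e)}]\times\mathrm{Ch}(e)$. Playing $e$ returns an independent draw $(r,s')$ from $\nu_e$, with mean reward $r_e$ and transition probabilities $P(s'|e)$. The tree, the bounds $R_h\geq 0$ and the discount $\gamma\in(0,1]$ are known, and $\nu$ is unknown. We scale rewards so that $H_h=\sum_{i=h}^{D-1}\gamma^{i-h}R_i\le1$ for all $h$.

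As in the algorithm of Dam et al. [2020], every node maximizes. As in the fixed-depth analyses above, every simulation reaches depth $D$. A final rollout can be counted in the last reward.

The optimal values are $V^*_\nu$ and $Q^*_\nu$. We omit the subscript for the true instance. Let $\rho_s$ be the product of the transition probabilities on the path to $s$. A node and its edges are *reachable* if $\rho_s>0$, and $\rho_{\min}$ is the least positive $\rho_s$.

The *optimal tree* $\mathcal T^*$ consists of the reachable nodes whose path from the root uses only optimal edges. An *exit* is a suboptimal edge at a node of $\mathcal T^*$, and $\mathcal X$ is the set of exits. A simulation takes at most one exit. A policy is optimal exactly when it almost surely takes none.

### 3.2 Upper Confidence Bound for Trees

Let $N_s$ and $N_e$ be visit counts, and let $Z_e$ be the total reward observed on $e$. The backup of Power-UCT, for $1\le p<\infty$, is

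$$\hat Q(e)=\frac{Z_e+\gamma\sum_{s'\in \mathrm{Ch}(e)}N_{s'}\hat V(s')}{N_e},\qquad \hat V(s)=\Big(\sum_{e\in A(s)}\frac{N_e}{N_s}\hat Q(e)^p\Big)^{1/p}.\tag{2}$$

Values are zero at depth $D$ and wherever the count is zero. After $n$ simulations the search recommends a deterministic policy $\hat\pi_n$. Its *bias* and *failure probability* are

$$b_n=V^*(s_0)-\mathbb E\hat V(s_0),\qquad F_n=\Pr(\hat\pi_n\text{ is not optimal}).$$

In particular, $F_n$ bounds the probability of recommending a wrong action at the root.

Power-UCT selects the edge maximizing $\hat Q(e)+C_0\sqrt{\log N_s/N_e}$. The tail phenomenon recalled in Section 2 forces a change of this rule, as the following example shows. Nothing later depends on it.

**Remark.** Let one root action pay $1/2$. Let the other lead to a choice between a payoff of $1/4$ and a Bernoulli$(3/4)$ payoff. While the latter returns only zeros, the second root action is played at most $N'=16C_0^2\log n+1$ times, and the Bernoulli leaf at most $16C_0^2\log N'+1$ times. Hence $\hat V(s_0)\le1/2$ with probability at least $(\log n)^{-O(1)}$. Also $\hat V(s_0)^p\le(3/4)^p+p|S|/n$, where $S$ is the centered sum of the Bernoulli draws, so $\mathbb E(\hat V(s_0)-3/4)_+=O(n^{-1/2})$. Thus $b_n\ge(\log n)^{-O(1)}$ for the original rule.

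### 3.3 Power Mean

**Definition 1.** For $v\in(0,1]$ and $q\in[0,1]$, the *power gap* is

$$\varphi_v(q)=\frac{v^p-q^p}{p\,v^{p-1}}=\int_q^v(u/v)^{p-1}du.$$

We set $\varphi_0\equiv0$.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They may depend on the instance, on $p$ and on other fixed parameters, but not on $n$.

**Lemma 1.** *Fix $v\in(0,1]$. For all $q\in[0,1]$ and all nodes $s$ of depth less than $D$:*

1. $\varphi_v(q)\le v-q\le\varphi_v(q)+C(v-q)^2$;
2. $c|v-q|\le|\varphi_v(q)|\le C|v-q|$;
3. $N_s\varphi_v(\hat V(s))=\sum_{e\in A(s)}N_e\varphi_v(\hat Q(e))$.

*Proof.* The function $\varphi_v$ is continuous, concave, strictly decreasing and smooth near $v$, with $\varphi_v(v)=0$ and $\varphi_v'(v)=-1$. This gives 1 and 2. Part 3 restates (2). ∎

## 4 Power Mean Backup

To dismiss a suboptimal edge, the search must gather evidence below it, and doing so lowers the root estimate. We now quantify both effects.

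The data below $e$ form an array $d=(N_f,Z_f)_{f\succeq e}$, and (2) defines a scale-invariant function $\hat Q(e)=\Psi_e(d)$. The same formula applies to *admissible* real arrays. These have nonnegative entries, satisfy $Z_f\le R_{h(f)}N_f$, and conserve counts from each edge to the edges immediately below it.

A *plan* at $e$ is a vector $y=(y_f)_{f\succeq e}\ge0$ with $y_e=1$ and $\sum_{f'\in A(s')}y_{f'}=y_f$ for each nonterminal $s'\in\mathrm{Ch}(f)$. It represents the policy that chooses $f'$ with probability $y_{f'}/y_f$. Plans form a polytope $\mathcal Y_e$.

Let $x_f(y)$ be $y_f$ times the product of the transition probabilities from $e$ to $f$. One simulation from $e$ under $y$ has expected data $d(y)=(x_f(y),r_fx_f(y))_{f\succeq e}$, which is linear in $y$.

For weights $x\ge0$, with the convention $0\cdot\infty=0$, put

$$J_e(x,\nu,v)=\inf\Big\{\sum_{f\succeq e}x_f\,\mathrm{KL}(\nu_f,\lambda_f):\ \lambda\text{ an instance},\ Q^*_\lambda(e)\ge v\Big\}.$$

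**Definition 2.** Let $e\in A(s)$ be suboptimal and put $v_e=V^*(s)$. Call $e$ *saturated* if $v_e=H_{h(e)}$, and *ordinary* otherwise. The *loss* and *information* of a plan are

$$L_e(y)=\varphi_{v_e}\big(\Psi_e(d(y))\big),\qquad I_e(y)=J_e(x(y),\nu,v_e).$$

For ordinary $e$, let $\theta_e=\max_{y\in\mathcal Y_e}I_e(y)/L_e(y)$. Finally,

$$c_p(\nu)=\sum_{e\in\mathcal X\text{ ordinary}}\frac{\gamma^{h(e)}}{\theta_e}.\tag{3}$$

We compare laws in the Wasserstein distance $W$ for the metric $|r-r'|+\mathbf 1\{s\ne s'\}$. This makes the set of instances compact.

**Lemma 2.**

1. *$\Psi_e$ is continuous on the compact set of admissible arrays with $N_e=1$. For suboptimal $e$, the loss $L_e$ is convex and $L_e\ge\varphi_{v_e}(Q^*(e))>0$.*
2. *For $v<H_{h(e)}$, the function $J_e$ is finite and jointly continuous. Its value is unchanged if we require $Q^*_\lambda(e)>v$ and all divergences to be finite.*
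3. *For ordinary $e$, the information $I_e$ is concave and $0<\theta_e<\infty$.*

### 4.1 Probing Power-UCT

The algorithm takes a *rate function* $g$. This is a nondecreasing function such that $g(t)/t$ is nonincreasing and $\log(1+t)\le g(t)=O(t^\alpha)$ for some $\alpha<1$. The default is $g(t)=\log(1+t)$. Put $\beta(t)=g(t)+\sqrt{g(t)}$.

Let $\hat\nu_f$ be the empirical law on $f$, with a fixed default if $N_f=0$. In round $t$, the index of $e$ is computed from the first $t-1$ simulations:

$$U_t(e)=\max\Big\{Q^*_\lambda(e):\ \sum_{f\succeq e}\big[N_f\,\mathrm{KL}(\hat\nu_f,\lambda_f)-\log(1+N_f)\big]_+\le\beta(t)\Big\}.\tag{4}$$

The feasible set is compact, so the maximum exists. Let $U_t(s)=\max_{e\in A(s)}U_t(e)$, with value zero at depth $D$. Let $\pi_t$ be the deterministic policy that is greedy for $U_t$. All ties are broken by fixed measurable rules.

A *sweep* is a simulation with uniformly random actions. The *pilot* $\tilde\nu$ is the empirical instance of the $m$ sweeps made so far. An edge $e\in A(s)$ is *flagged* if

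$$Q^*_{\tilde\nu}(e)<V^*_{\tilde\nu}(s)-1/\log(m+2).$$

For a flagged edge, $\tilde y_e$ is a plan maximizing $I_e/L_e$ in the instance $\tilde\nu$. If $e$ is saturated in $\tilde\nu$, then $\tilde y_e$ is the plan of the uniform policy. Let $\ell(m)=m\log(m+2)$.

**Algorithm 1: Probing Power-UCT**

Set $m=M=0$. In round $t=1,2,\dots$:

1. If $\ell(m)<M+\beta(t)$, make a sweep, increase $m$ by one and update the pilot.
2. Otherwise, follow $\pi_t$ from the root. At the first flagged edge $e$ that it selects, if any, play $e$, finish the simulation with $\tilde y_e$, and increase $M$ by one. Such a round is a *probe at $e$*.
3. In either case, update the tree by (2).

After $n$ rounds, return $\hat V(s_0)$. At each node, recommend the edge played most often in the last $w_n=\min\{n,\lceil\sqrt{ng(n)}\rceil\}$ rounds.

The index decides whether a suboptimal edge needs more evidence. The plan collects that evidence at the least cost to the power mean.

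## 5 Theoretical Analysis

Our main results are Theorem 2, the lower bound, and Theorem 6, which shows that Algorithm 1 attains it. Theorem 1 reduces the bias to a cost paid at the exits. Theorem 3 bounds that cost for Algorithm 1. Theorem 4 controls the remainder in Theorem 1, even when optimal actions are tied. Theorem 5 bounds the failure probability.

Counts and estimates are taken after $n$ simulations unless stated otherwise. Let $X=\sum_{e\in\mathcal X}N_e$, and let $X_s$ be the same sum over exits at or below $s$. We use $0/0=0$. Define

$$G_n=\sum_{e\in\mathcal X}\gamma^{h(e)}N_e\,\varphi_{v_e}(\hat Q(e)).$$

**Theorem 1.** *For any selection rule, any $\varepsilon>0$ and $n\ge3$,*

$$\mathbb EG_n-\varepsilon\,\mathbb EX-C_\varepsilon\log\log n\ \le\ nb_n\ \le\ \mathbb EG_n+C\sum_{s\in\mathcal T^*}\mathbb E\frac{X_s^2}{N_s}+C\log\log n.$$

*Moreover, $\mathbb E|\hat V(s_0)-V^*(s_0)|\le C(\mathbb EX/n+n^{-1/2})$.*

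**Theorem 2 (Lower Bound).** *Consider any selection and recommendation rule with backup (2), and a rate function $g$. Assume one of the following, where $o(1)$ may depend on the instance:*

- *(a) $g(n)=\log(1+n)$, and $|b_n|\le n^{-1+o(1)}$ on every instance on the tree;*
- *(b) $F_n\le e^{-(1-o(1))g(n)}$ on every instance on the tree.*

*Then on every instance $\nu$,*

$$\liminf_{n\to\infty}\frac{n\,b_n}{g(n)}\ge c_p(\nu).$$

The remaining theorems concern Algorithm 1.

**Theorem 3.** *There are random variables $\Xi_n\geq0$ with $\mathbb E\,\Xi_n=o(g(n))$ such that $X\le C(g(n)+\Xi_n)$, and $N_e\le C\,\Xi_n$ for every saturated exit. Furthermore, $\mathbb EG_n\le(c_p(\nu)+o(1))g(n)$.*

**Theorem 4.** *If $s\in\mathcal T^*$ and $V^*(s)<H_{h(s)}$, then $N_s/g(n)\to\infty$ in probability.*

**Theorem 5 (Failure Probability).** *On every instance, $F_n\le e^{-(1-o(1))g(n)}$.*

**Theorem 6.** *For every $p\in[1,\infty)$, every rate function $g$ and every instance $\nu$, Algorithm 1 satisfies*

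$$b_n=\big(c_p(\nu)+o(1)\big)\frac{g(n)}{n},\qquad F_n\le e^{-(1-o(1))g(n)},$$

*and $\mathbb E|\hat V(s_0)-V^*(s_0)|=O(n^{-1/2}+g(n)/n)$. With the default $g$, the bias is $(c_p(\nu)+o(1))\log n/n$ and $F_n\le n^{-1+o(1)}$.*

*Proof.* The bound on $F_n$ is Theorem 5. Theorem 2(b) then gives the lower bound on $b_n$. The bound on the absolute error follows from Theorems 1 and 3.

For the upper bound on $b_n$, the same two theorems reduce the claim to $\mathbb E[X_s^2/N_s]=o(g(n))$ for each $s\in\mathcal T^*$.

If $V^*(s)=H_{h(s)}$, then every node of $\mathcal T^*$ below $s$ also has the largest possible value. All exits at or below $s$ are then saturated, so $X_s^2/N_s\le X_s\le C\,\Xi_n$.

Otherwise, $X_s/N_s\in[0,1]$ tends to zero in probability by Theorems 3 and 4. Therefore

$$\mathbb E[X_s^2/N_s]\le Cg(n)\,\mathbb E[X_s/N_s]+C\,\mathbb E\,\Xi_n=o(g(n)).\qquad∎$$

## 6 Examples

We use (3) to answer two questions: how does $p$ affect the bias, and what replaces the bound (1)?

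### 6.1 The Effect of the Power

**Corollary 1.** *If $\nu$ has an ordinary exit, then $c_p(\nu)$ is strictly decreasing in $p$, and*

$$\lim_{p\to\infty}p\,c_p(\nu)=\sum_{e\in\mathcal X\text{ ordinary}}\frac{\gamma^{h(e)}v_e}{\max_yI_e(y)}\in(0,\infty).$$

*Proof.* The information $I_e$ does not depend on $p$. By the power mean inequality, $\Psi_e(d(y))$ is nondecreasing in $p$ and is at most $Q^*(e)<v_e$. For $q<v$, the gap $\varphi_v(q)$ is strictly decreasing in both $p$ and $q$. So $L_e(y)$ strictly decreases in $p$, and $\theta_e$ strictly increases. Finally, $pL_e(y)=v_e(1-(\Psi_e(d(y))/v_e)^p)$ tends to $v_e$ uniformly in $y$. ∎

### 6.2 Payoffs at the Leaves

Take deterministic transitions, $\gamma=1$, and payoffs only at the leaves, so that $R_{D-1}=1$ and the other $R_h$ vanish. Let leaf $i$ have law $\nu_i$ and mean $\mu_i$, and assume $\mu^*=\max_i\mu_i<1$. Let $\mathcal K_i$ be the infimum of $\mathrm{KL}(\nu_i,\lambda)$ over laws $\lambda$ on $[0,1]$ with mean at least $\mu^*$.

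A plan is now a distribution on the leaves below $e$. We have $L_e(y)=\sum_iy_i\varphi_{\mu^*}(\mu_i)$ and $I_e(y)=\min_iy_i\mathcal K_i$. The best plan has $y_i\propto1/\mathcal K_i$. Each suboptimal leaf lies below exactly one exit, so

$$c_p(\nu)=\sum_{i:\,\mu_i<\mu^*}\frac{(\mu^*)^p-\mu_i^p}{p\,(\mu^*)^{p-1}\,\mathcal K_i}.$$

If one leaf is Bernoulli$(3/4)$ and the other $K^D-1$ are Bernoulli$(1/4)$, then $\mathcal K_i=\frac12\log3$ and

$$c_p(\nu)=(K^D-1)\,\frac{3(1-3^{-p})}{2p\log3}.$$

For every $p>1$, our bias is of smaller order than (1). For $p=1$, Theorem 2(a) shows that no selection rule achieves the coefficient $KD$ in (1) uniformly over this family.

With random transitions, the loss is in general nonlinear. Suppose $e$ leads with equal probabilities to a choice between means $\mu_1\ne\mu_2$ and to a payoff $\mu_3>0$. Then $\Psi_e=\frac12(y\mu_1^p+(1-y)\mu_2^p)^{1/p}+\frac12\mu_3$, and $L_e$ is strictly convex in $y$ for $p>1$.

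## 7 Conclusion

The smallest attainable bias of the power mean backup is $(c_p(\nu)+o(1))\log n/n$. The same constant converts a failure exponent into bias. A larger power improves the constant and leaves the rate unchanged.

These results are asymptotic on a fixed instance, and we do not estimate when the leading term takes over. The index (4) is in general a nonconvex program, and we make no claim about its running time. The lower bound concerns the estimator (2), for rules that must work on all instances on the tree. Finite-time versions, shared transpositions and two-player trees are left for future work.

## A Appendix

We attach an infinite i.i.d. sequence to each edge, and the $k$-th visit reads its $k$-th term. Let $\hat\nu_{f,k}$ be the empirical law of the first $k$ terms. Let $\sigma_\delta\ge1$ be the least integer such that $W(\hat\nu_{f,k},\nu_f)\le\delta$ for all $f$ and all $k\ge\sigma_\delta$.

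Partition each outcome space into finitely many cells of diameter at most $\delta/2$, and apply Hoeffding's inequality to the cell frequencies. This gives $\Pr(\sigma_\delta>k)\le Ce^{-ck}$.

We write $\lambda_f^\uparrow$ for the law obtained from $\lambda_f$ by setting the reward to $R_{h(f)}$. *Boosting* $f$ by $\eta$ means replacing $\lambda_f$ with $(1-\eta)\lambda_f+\eta\lambda_f^\uparrow$. This increases any $\mathrm{KL}(\cdot,\lambda_f)$ by at most $\log\frac1{1-\eta}$. Boosting every edge in a subtree rooted at depth $h$ changes its optimal value from $q$ to $(1-\eta)q+\eta H_h$.

### Proof of Lemma 2

*Part 1.* All backed-up values lie in $[0,1]$, so a term such as $N_f\hat Q(f)^p$ tends to zero with its count. By backward induction, $N_f\hat Q(f)$ and $N_s\hat V(s)$ are continuous in the array.

Let $u_f(y)$ be $y_f$ times the $p$-th power of the value backed up at $f$ under the policy of $y$ and the true model. Then

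$$u_f=\Big(r_f\,y_f^{1/p}+\gamma\sum_{s'}P(s'|f)\Big(\sum_{f'\in A(s')}u_{f'}\Big)^{1/p}\Big)^p.$$

For coefficients $a_i\ge0$, the map $z\mapsto(\sum_ia_iz_i^{1/p})^p$ is nondecreasing on $z\geq0$. It is concave by the reverse Minkowski inequality. By induction, each $u_f$ is concave in $y$. Hence $L_e=(v_e^p-u_e)/(pv_e^{p-1})$ is convex. A power mean is at most the maximum, so $\Psi_e(d(y))\le Q^*(e)$, which gives the lower bound on $L_e$.

*Part 2.* The value $Q^*_\lambda(e)$ is continuous in $\lambda$, and the objective is jointly lower semicontinuous. By compactness, the infimum is attained and $J_e$ is lower semicontinuous.

Given a feasible $\lambda$, boost it by a small $\eta$, so that $Q^*_\lambda(e)>v$. Then mix in $\nu$ with a weight small enough to keep the inequality strict. All divergences are now finite, and the objective has increased by an arbitrarily small amount. This proves the claim about the restricted infimum. Starting from $\nu^\uparrow$ proves finiteness.

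For upper semicontinuity, fix such a strictly feasible $\lambda$ with finite divergences, and let $(x^k,\nu^k,v^k)\to(x,\nu,v)$. For each $f$, let $\Pi_k$ be the Markov kernel of an optimal coupling from $\nu_f$ to $\nu_f^k$. Take $\Pi_k$ to be the identity on a $\nu_f$-null set carrying the singular part of $\lambda_f$. Put $\lambda_f^k=\lambda_f\Pi_k$. By data processing,

$$\mathrm{KL}(\nu_f^k,\lambda_f^k)\le \mathrm{KL}(\nu_f,\lambda_f).$$

The mean displacement under $\Pi_k$ is bounded, tends to zero in $L^1(\nu_f)$, and vanishes on that null set. It therefore tends to zero in $L^1(\lambda_f)$. So $\lambda^k\to\lambda$, and $\lambda^k$ is feasible for large $k$. Thus $\limsup_kJ_e(x^k,\nu^k,v^k)\le\sum_fx_f\mathrm{KL}(\nu_f,\lambda_f)$. Now take the infimum over $\lambda$.

*Part 3.* By Part 2, $I_e$ is a finite, continuous infimum of linear functions. So it is concave, and $\theta_e$ is attained and finite. Suppose $I_e$ vanished at the uniform plan. A minimizer would then agree with $\nu$ on all edges reachable from $e$, giving $Q^*_\lambda(e)=Q^*(e)<v_e$. This is a contradiction, so $\theta_e>0$. ∎

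### Proof of Theorem 1

Let $S_{f,k}$ be the sum of $r+\gamma V^*(s')-Q^*(f)$ over the first $k$ draws on $f$, and let $S_f=S_{f,N_f}$. As a process in $n$, $S_f$ is a martingale with increments bounded by one. So $\mathbb ES_f=0$ and $\mathbb E|S_f|\le\sqrt n$.

Put $\Lambda=\max_f\max_{1\le k\le n}S_{f,k}^2/k$. Hoeffding's maximal inequality gives $\Pr(\max_{2^j\le k<2^{j+1}}S_{f,k}^2/k>z)\le2e^{-z}$. A union bound over $f$ and $j$ gives $\mathbb E\Lambda\le C\log\log n$.

For $s\in\mathcal T^*$ and $v=V^*(s)$, define

$$\Delta_s=N_s(v-\hat V(s)),\qquad\Phi_s=N_s\varphi_v(\hat V(s)).$$

If $v=0$, both vanish almost surely and there is no exit at or below $s$. Unreachable children have zero counts and contribute nothing. So assume $v>0$. For an optimal $e\in A(s)$, (2) gives

$$N_e(v-\hat Q(e))=-S_e+\gamma\sum_{s'\in\mathrm{Ch}(e)}\Delta_{s'}.\tag{5}$$

By Lemma 1, $|\Delta_s|+|\Phi_s|\le C\sum_{e\in A(s)}N_e|v-\hat Q(e)|$. An exit contributes at most $N_e$ to this sum. Induction with (5) yields

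$$|\Delta_s|+|\Phi_s|\le C\Big(X_s+\sum_{f\text{ at or below }s}|S_f|\Big)\le C\big(X_s+\sqrt{\Lambda N_s}\big).\tag{6}$$

The first inequality, applied at $s_0$, proves the bound on the absolute error.

*Upper bound.* Lemma 1 gives $\Delta_s\le\Phi_s+C\Delta_s^2/N_s$. Expand $\Phi_s$ by part 3 of that lemma, and use $\varphi_v(q)\le v-q$ on the optimal edges. With (5) and (6),

$$\Delta_s\le\sum_{e\in A(s)\cap\mathcal X}N_e\varphi_v(\hat Q(e))+\sum_{e\in A(s)\setminus\mathcal X}\Big(-S_e+\gamma\sum_{s'}\Delta_{s'}\Big)+C\Big(\frac{X_s^2}{N_s}+\Lambda\Big).$$

Iterate from the root and take expectations, noting that $\mathbb E\Delta_{s_0}=nb_n$.

*Lower bound.* Let $e\in A(s)$ be optimal with $N_e>0$, and put

$$\bar Q=v+\frac{S_e}{N_e}=\frac{Z_e+\gamma\sum_{s'}N_{s'}V^*(s')}{N_e}\in[0,1].$$

If $\bar Q>0$, then $\hat Q(e)/\bar Q$ is a convex combination of $1$ and the ratios $\hat V(s')/V^*(s')$ with $V^*(s')>0$. The weight of the ratio at $s'$ is $\gamma N_{s'}V^*(s')/(N_e\bar Q)$. Jensen's inequality gives

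$$(\hat Q(e)/\bar Q)^p\le1-\frac{p\gamma\sum_{s'}\Phi_{s'}}{N_e\bar Q},$$

which rearranges to

$$N_e\varphi_v(\hat Q(e))\ge N_e\varphi_v(\bar Q)+(\bar Q/v)^{p-1}\gamma\sum_{s'}\Phi_{s'}.$$

This also holds if $\bar Q=0$, since then $\hat Q(e)=0$ and all $\Phi_{s'}=0$.

By Lemma 1, the first term on the right is at least $-S_e-C\Lambda$. In the second term, $|(\bar Q/v)^{p-1}-1|\le C|\bar Q-v|\le C\sqrt{\Lambda/N_e}$. Using (6) and $X_{s'}\le\min\{X,N_e\}$, we get

$$N_e\varphi_v(\hat Q(e))\ge-S_e+\gamma\sum_{s'}\Phi_{s'}-C\big(\Lambda+\sqrt{\Lambda X}\big).$$

Insert this into part 3 of Lemma 1 and iterate from the root. The claim follows from $\Delta_{s_0}\ge\Phi_{s_0}$ and $C\sqrt{\Lambda X}\le\varepsilon X+C_\varepsilon\Lambda$. ∎

### Proof of Theorem 2

*Step 1: reduction to a deterministic plan.* Fix an exit $e$. Let $\hat y$ be the plan of the empirical policy that chooses $f'\in A(s')$ with probability $N_{f'}/N_{s'}$, and uniformly if $N_{s'}=0$.

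Both $|N_{s'}-P(s'|f)N_f|$ and $|Z_f-r_fN_f|$ are at most $\delta N_f+\sigma_\delta$. By induction down the tree, the data $d$ below $e$ satisfy

$$\|d-N_e\,d(\hat y)\|_\infty\le D(\delta N_e+\sigma_\delta).$$

When $N_e\ge\sigma_\delta/\delta$, use the uniform continuity of $\varphi_{v_e}\circ\Psi_e$. Otherwise use its boundedness. For $\delta$ small in terms of $\varepsilon$, this gives

$$N_e\varphi_{v_e}(\hat Q(e))\ge N_e(L_e(\hat y)-\varepsilon)-C\sigma_\delta/\delta.$$

Set $\bar y_{e,n}=\mathbb E[N_e\hat y]/\mathbb EN_e\in\mathcal Y_e$, chosen arbitrarily if $\mathbb EN_e=0$. Convexity of $L_e$ and Theorem 1 give, for every $\varepsilon>0$,

$$nb_n\ge\sum_{e\in\mathcal X}\gamma^{h(e)}\big(L_e(\bar y_{e,n})-\varepsilon\big)\mathbb EN_e-C_\varepsilon\log\log n.\tag{7}$$

Linearity of $x_f$ gives, for $f\succeq e$,

$$\mathbb EN_f\le\big(x_f(\bar y_{e,n})+\varepsilon\big)\mathbb EN_e+C_\varepsilon.\tag{8}$$

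*Step 2: change of measure.* Let $e\in A(s)$ be an ordinary exit. Let $\lambda$ agree with $\nu$ outside $\{f\succeq e\}$, have finite divergences, and satisfy $Q^*_\lambda(e)>v_e$. Under $\lambda$, each edge on the path from the root through $e$ is the unique optimal edge at its node, and the root value is strictly larger.

The chain rule and data processing [Garivier et al., 2019] give, for any event $\mathcal A$ determined by the run,

$$\sum_{f\succeq e}\mathbb E_\nu[N_f]\,\mathrm{KL}(\nu_f,\lambda_f)\ge\Pr\nolimits_\nu(\mathcal A)\log\frac1{\Pr_\lambda(\mathcal A)}-\log2.$$

In case (b), let $\mathcal A$ be the event that $\hat\pi_n$ is optimal for $\nu$. Such a policy avoids $e$, so it has the same value under $\lambda$ and is not optimal there. Hence $\Pr_\nu(\mathcal A)\to1$ and $\Pr_\lambda(\mathcal A)\le e^{-(1-o(1))g(n)}$.

In case (a), (7) shows that $\mathbb EX\le n^{o(1)}$ on every instance, where $X$ counts the exits of that instance. Let $\mathcal A=\{N_e\le\rho_sn/2\}$. Markov's inequality gives $\Pr_\nu(\mathcal A)\to1$.

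Write the path to $e$ as $s_0,e_0,s_1,\dots,e_h=e$. Under $\lambda$ we have $N_{e_i}\ge N_{s_i}-X$, so

$$N_e\ge\rho_sn-DX-\sum_{i<h}\big|N_{s_{i+1}}-P(s_{i+1}|e_i)N_{e_i}\big|.$$

Each difference in the sum is a martingale with variance at most $n$. The inequalities of Markov and Chebyshev give $\Pr_\lambda(\mathcal A)\le n^{-1+o(1)}$.

In both cases,

$$\sum_{f\succeq e}\mathbb E_\nu[N_f]\,\mathrm{KL}(\nu_f,\lambda_f)\ge(1-o(1))g(n).\tag{9}$$

*Step 3: conclusion.* Take any subsequence along which $\mathbb EN_e/g(n)\to a\in[0,\infty]$ and $\bar y_{e,n}\to y$. If $a<\infty$, then (8) and (9) give $a\sum_fx_f(y)\mathrm{KL}(\nu_f,\lambda_f)\ge1$ for every $\lambda$ as above. By Lemma 2, $aI_e(y)\ge1$, so $aL_e(y)\ge1/\theta_e$. The last inequality is trivial if $a=\infty$. Therefore

$$\liminf_nL_e(\bar y_{e,n})\,\mathbb EN_e/g(n)\ge1/\theta_e.$$

The losses are bounded away from zero, so $L_e-\varepsilon\ge(1-C\varepsilon)L_e$. Insert this into (7), drop the saturated exits, and let $\varepsilon\to0$. ∎

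### Three Lemmas on Algorithm 1

Call round $t$ *optimistic* if $U_t(e)\ge Q^*(e)$ for all $e$. Let $T$ be the total number of rounds that are not optimistic.

**Lemma 3.** *There is a random variable $\Gamma$ with $\Pr(\Gamma>z)\le2^{|\mathcal E|}e^{-z}$ such that, in every round $t$, some instance $\lambda^t$ satisfies*

$$\mathbb E_{\lambda^t_f}[r+\gamma V^*(s')]\ge Q^*(f)\ \text{ for all }f,\qquad\sum_f\big[N_f\mathrm{KL}(\hat\nu_f,\lambda^t_f)-\log(1+N_f)\big]_+\le\Gamma.$$

*Consequently, round $t$ is optimistic whenever $\beta(t)\ge\Gamma$, and $\mathbb ET<\infty$.*

*Proof.* Fix $f$ and put $N=N_f$. Let $Y=r+\gamma V^*(s')$, and let $Y_{\max}$ be its maximum over the outcome space. If $N=0$, take $\lambda_f^t=\nu_f$. If $N>0$ and $Y_{\max}=Q^*(f)$, take $\lambda^t_f=\hat\nu_f$. In both cases set $\mathcal M_f=1$.

Otherwise, the observations $\xi_i=(Y_{\max}-Y_i)/(Y_{\max}-Q^*(f))$ are nonnegative with mean one. Set

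$$\mathcal M_f=\int_0^1\prod_{i\le N}(1-u+u\xi_i)\,du.$$

Let $u^*\in[0,1]$ maximize the product, and put $z_i=1-u^*+u^*\xi_i>0$. The first-order conditions in the directions $u=0$ and $u=1$ are $\sum_i1/z_i\le N$ and $\sum_i\xi_i/z_i\le N$.

Let $\lambda^t_f$ put mass $1/(Nz_i)$ on the $i$-th observation, and the remaining mass on a point where $Y=Y_{\max}$. Under this law $\mathbb E\xi\le1$, that is, $\mathbb EY\ge Q^*(f)$. Also $N\,\mathrm{KL}(\hat\nu_f,\lambda^t_f)\le\log\prod_iz_i$.

The product is a nonnegative combination of the monomials $u^k(1-u)^{N-k}$. Each monomial is at most $\binom Nk^{-1}$, which is $N+1$ times its integral. Hence $\prod_iz_i\le(N+1)\mathcal M_f$, and the term of $f$ in the stated sum is at most $\log(1+\mathcal M_f)$.

Each draw updates one factor of $\prod_f(1+\mathcal M_f)$, so this product is a nonnegative martingale starting at $2^{|\mathcal E|}$. Let $\Gamma$ be the logarithm of its supremum. Ville's inequality gives the tail bound.

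Backward induction gives $Q^*_{\lambda^t}\ge Q^*$, which proves optimism when $\beta(t)\ge\Gamma$. Finally, $\sum_te^{-\beta(t)}\le\sum_t(1+t)^{-1}e^{-\sqrt{\log(1+t)}}<\infty$. ∎

For $a>0$, we use three terms:

- A round that is not a sweep is *$a$-loose* if $U_t(s_0)>V^{\pi_t}(s_0)+a$.
- An edge $f$ is *$a$-coarse* in round $t$ if $N_f=0$ or $\sqrt{(\beta(t)+\log(1+N_f))/(2N_f)}+W(\hat\nu_f,\nu_f)>a/D$.
- A round is *$a$-useful* if it is a probe or visits an $a$-coarse edge.

**Lemma 4.** *Given the past, an $a$-loose round is $a$-useful with probability at least $\rho_{\min}$. The rounds with $\beta(t)\le z$ contain at most $C(z+\sigma_{a/(2D)})$ visits to $a$-coarse edges.*

*Proof.* An instance that is feasible for $e$ in (4) is feasible for every $f\succeq e$. So a maximizer $\lambda$ satisfies $U_t(e)\le\mathbb E_{\lambda_e}[r+\gamma U_t(s')]$. The integrand lies in $[0,1]$ and is 1-Lipschitz. If $e$ is not coarse, Pinsker's inequality gives

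$$U_t(e)\le\mathbb E_{\nu_e}[r+\gamma U_t(s')]+a/D.$$

If $\pi_t$ almost surely avoids coarse edges, induction gives $U_t(s_0)\le V^{\pi_t}(s_0)+a$. So in a loose round, $\pi_t$ reaches some coarse edge with probability at least $\rho_{\min}$. The simulation follows $\pi_t$ until a probe starts, which proves the first claim.

For the second claim, an edge with $N_f\ge C(z+1)$ and $N_f\ge\sigma_{a/(2D)}$ is not coarse. ∎

Let $2a_0$ be the smallest positive suboptimality of a deterministic policy, with $a_0=1$ if there is none. A round that is neither a sweep nor a probe follows $\pi_t$ throughout. If it takes an exit, then $\pi_t$ is suboptimal. Hence

$$\text{a round that takes an exit is a sweep, a probe, not optimistic, or }a_0\text{-loose.}\tag{10}$$

**Good pilots.** Fix $\varepsilon>0$ smaller than $\theta_e/2$ for every ordinary exit. By Lemma 2, the set

$$\mathcal Y_e^\varepsilon=\{y\in\mathcal Y_e: I_e(y)\ge(\theta_e-\varepsilon)L_e(y)\}$$

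is convex. Call the pilot *good* if all of the following hold:

- among reachable edges, exactly the suboptimal ones are flagged;
- $\tilde y_e\in\mathcal Y_e^\varepsilon$ at every ordinary exit;
- $\tilde y_e$ is uniform at every saturated exit.

Since $\beta(t)\to\infty$, there are infinitely many sweeps, and they are i.i.d. By Hoeffding's inequality, the following hold after $m$ sweeps, except with probability $Ce^{-cm/\log^2(m+2)}$. Every reachable edge has at least $cm$ pilot samples, its pilot law is within any prescribed fixed distance of $\nu_f$, and $|Q^*_{\tilde\nu}(f)-Q^*(f)|\le1/(4\log(m+2))$.

For large $m$, these facts give the first condition. They give the second because, by Lemma 2, $I_e/L_e$ is continuous in the instance uniformly in $y$, and does not depend on unreachable edges. They give the third because a policy that always receives maximal rewards under $\nu$ also does so under $\tilde\nu$.

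Let $m^*$ be the last $m$ with a bad pilot, or zero if there is none, and let $B=\ell(m^*)+1$. Summing the bound above gives

$$\Pr(B>z)\le Ce^{-cz/\log^3(z+2)}.\tag{11}$$

A round with a bad pilot that is not a sweep has $M+\beta(t)\le\ell(m^*)$. Such rounds therefore have $\beta(t)\le B$ and include at most $B$ probes.

**Good probes.** A *good probe* is one made with a good pilot. With a good pilot, a round that is not a sweep is a probe exactly when it takes an exit, and the probe starts at that exit.

For an exit $e$, let $d^{(k)}$ be the data collected below $e$ by its first $k$ good probes, and let $\bar y_k$ be the average of their plans. If $e$ is ordinary, convexity gives $\bar y_k\in\mathcal Y^\varepsilon_e$. The process $d^{(k)}-k\,d(\bar y_k)$ is a martingale with bounded increments, where increments are set to zero for probes that never occur.

Let $\tau\ge\sigma_\delta$ be the least integer such that $\|d^{(k)}/k-d(\bar y_k)\|_\infty\le\delta$ for all exits and all $k\ge\tau$ that occur. Azuma's inequality gives $\Pr(\tau>k)\le Ce^{-ck}$. Below, $\omega(\delta)$ denotes a deterministic quantity that tends to zero with $\delta$.

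**Lemma 5.** *Fix a sufficiently small $\delta$. Suppose that round $t\le n$ is an optimistic good probe at $e$, preceded by $k\ge\tau/\delta$ good probes at $e$. Then $e$ is ordinary and, with $N_e$ taken at the start of round $t$,*

$$k\big(I_e(\bar y_k)-\omega(\delta)\big)\le\beta(n)+|\mathcal E|\log(1+N_e).\tag{12}$$

*In particular $k\le Cg(n)$, and the first $n$ rounds contain at most $C(g(n)+\tau)$ optimistic good probes.*

*Proof.* The round is optimistic and selects $e$, so $U_t(e)\ge v_e$. Hence some $\lambda$ has $Q^*_\lambda(e)\ge v_e$ and

$$\sum_{f\succeq e}N_f\mathrm{KL}(\hat\nu_f,\lambda_f)\le\beta(n)+|\mathcal E|\log(1+N_e).\tag{13}$$

Suppose $e$ is saturated. Then $\bar y_k$ is uniform, so for small $\delta$ every reachable $f\succeq e$ has $N_f\ge\delta k\ge\tau$. This gives $Q^*_{\hat\nu}(e)\le Q^*(e)+D\delta<H_{h(e)}$. On the other hand, some policy starting with $e$ receives only maximal rewards under $\lambda$. By (13), $\hat\nu_f\ll\lambda_f$ on the reachable edges, so it also does under $\hat\nu$. This is a contradiction.

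So $e$ is ordinary. If $N_f\ge\tau$, let $kx_f$ be the number of visits to $f$ in the $k$ good probes, and put $\nu'_f=\hat\nu_f$. Otherwise put $x_f=0$ and $\nu'_f=\nu_f$. Then $\|x-x(\bar y_k)\|_\infty\le2\delta$ and $W(\nu'_f,\nu_f)\le\delta$.

The left side of (13) is at least $kJ_e(x,\nu',v_e)$. Uniform continuity of $J_e$ on a compact set now gives (12). The last claims follow because $I_e$ is bounded away from zero on $\mathcal Y_e^\varepsilon$ and $\log(1+N_e)\le g(n)$. ∎

### Proof of Theorem 3

Let $M(n)$ and $m(n)$ be the numbers of probes and sweeps in the first $n$ rounds. By Lemma 5, $M(n)\le B+T+C(g(n)+\tau)$. The sweep rule gives $\ell(m(n)-1)<M(n)+\beta(n)$. Since $\ell$ is superlinear, $m(n)\le\eta(M(n)+\beta(n))+C_\eta$ for every $\eta>0$. Hence

$$\mathbb EM(n)=O(g(n)),\qquad\mathbb Em(n)=o(g(n)).\tag{14}$$

Let $O_n$ count the rounds up to $n$ that take an exit but are not good probes. Each is a sweep or has a bad pilot. By (10), $O_n$ is at most $m(n)+B+T$ plus the number of $a_0$-loose rounds with a bad pilot.

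Being loose and having a bad pilot are both determined before the round. By Lemma 4, the expected number of such rounds is at most $\rho_{\min}^{-1}\,\mathbb E[B+C(B+\sigma_{a_0/(2D)})]<\infty$. Thus

$$\Xi_n=\tau+O_n+T+1$$

has mean $o(g(n))$.

Fix an exit $e$. Let $k$ be the number of good probes at $e$ that precede the last optimistic good probe at $e$ up to round $n$, with $k=0$ if there is none. At time $n$, the data below $e$ come from these $k$ probes and at most $\Xi_n$ other simulations.

If $k<\Xi_n/\delta$, then $N_e\le2\Xi_n/\delta$. By Lemma 5, this case always holds for saturated exits.

Otherwise, Lemma 5 applies and $N_e\le(1+\delta)k\le Cg(n)$. This proves the bounds on the counts. In this second case, the right side of (12) is at most $(1+o(1))g(n)$. The data divided by $N_e$ are within $2\delta$ of $d(\bar y_k)$. Hence

$$N_e\varphi_{v_e}(\hat Q(e))\le(1+\delta)\,\frac{L_e(\bar y_k)+\omega(\delta)}{I_e(\bar y_k)-\omega(\delta)}\,(1+o(1))g(n).$$

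Since $\varphi_{v_e}\le1$, the first case contributes $o(g(n))$ in expectation. So for an ordinary exit,

$$\limsup_n\frac{\mathbb E[N_e\varphi_{v_e}(\hat Q(e))]}{g(n)}\le(1+\delta)\sup_{y\in\mathcal Y_e^\varepsilon}\frac{L_e(y)+\omega(\delta)}{I_e(y)-\omega(\delta)}.$$

The algorithm does not depend on $\delta$ or $\varepsilon$. Letting $\delta\to0$ and then $\varepsilon\to0$ bounds the left side by $1/\theta_e$. Summing over exits completes the proof. ∎

### Proof of Theorem 4

Fix $\kappa>0$ and choose $\eta\in(0,1)$ with $D\kappa\log\frac1{1-\eta}\le\frac14$. Let $\lambda'$ be the instance $\lambda^t$ of Lemma 3, with all edges at or below $s$ boosted by $\eta$.

Suppose $N_s\le\kappa g(n)$ at time $n$ and $\Gamma\le g(n)/4$. For $t\in(n/2,n]$, the sum in (4) for $\lambda'$ is then at most $g(n)/2\le\beta(t)$. So $U_t(s_0)\ge V^*_{\lambda'}(s_0)$.

The sweeps visit every reachable edge infinitely often. By Lemma 3 and Pinsker's inequality, $\lambda^t_f\to\nu_f$ almost surely on these edges. With probability $1-o(1)$, the product of the $\lambda^t$-transition probabilities on the path to $s$ is therefore at least $\rho_s/2$ for all $t>n/2$.

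We have $V^*_{\lambda'}\ge V^*$ everywhere, and $V^*_{\lambda'}(s)\ge V^*(s)+\eta(H_{h(s)}-V^*(s))$. Propagating this up the path with the first inequality of Lemma 3 gives

$$U_t(s_0)\ge V^*(s_0)+2a,\qquad 2a=\tfrac12\gamma^{h(s)}\rho_s\,\eta\,\big(H_{h(s)}-V^*(s)\big)>0.$$

So, outside an event of probability $o(1)$, the inequality $N_s\le\kappa g(n)$ forces every round in $(n/2,n]$ to be a sweep or $a$-loose. By Lemma 4 and (14), the expected number of such rounds is $O(g(n))=o(n)$. Markov's inequality gives $\Pr(N_s\le\kappa g(n))\to0$. ∎

### Proof of Theorem 5

Write $w=w_n$, and call the rounds $n-w+1,\dots,n$ the window. The assumptions on $g$ give $w/n\to0$ and $w/(g(n)\log^3n)\to\infty$. Fix $\varepsilon$ and $\delta$ as in Lemma 5, and let $\zeta>0$. Consider four events:

1. $\Gamma\le\beta(n-w)$.
2. Each of $B$, $\tau$ and $\sigma_{a_0/(2D)}$ is at most $\zeta w$.
3. In the window, the number of $a_0$-useful rounds is at least $\rho_{\min}$ times the number of $a_0$-loose rounds, minus $\zeta w$.
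4. The window counts $N'$ satisfy $N'_{s'}\ge P(s'|f)N'_f-\zeta w$ for all $f$ and $s'\in\mathrm{Ch}(f)$.

Since $g(n-w)\ge(1-w/n)g(n)$, Lemma 3 shows that the first fails with probability at most $e^{-(1-o(1))g(n)}$. The others fail with probability at most $C_\zeta e^{-c_\zeta w/\log^3n}=o(e^{-g(n)})$. For the second, use (11) and the tails of $\tau$ and $\sigma$. For the last two, use Azuma's inequality, together with Lemma 4 for the third.

Assume all four events hold and that $n$ is large enough for $\beta(n)+2\le\zeta w$. The constants below do not depend on $\zeta$. Every round in the window is optimistic. By Lemma 5, the window contains at most $B+C(g(n)+\tau)\le C\zeta w$ probes.

At all times $M\le\ell(m)+1$. Also $\ell(m(n)-1)<M(n)+\beta(n)$, and the increments of $\ell$ exceed one. Therefore

$$m(n)-m(n-w)\le M(n)-M(n-w)+\beta(n)+2\le C\zeta w.$$

By Lemma 4 and the third event, at most $C\zeta w$ rounds in the window are $a_0$-loose. By (10), at most $C\zeta w$ rounds in the window take an exit.

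Now let $e$ be an edge that $\hat\pi_n$ plays with positive probability. At each node on its path, the recommended edge has at least a fraction $1/K$ of the window visits. The fourth event then gives

$$N'_e\ge(\rho_{\min}K^{-D}-D\zeta)\,w.$$

For small enough $\zeta$ this exceeds $C\zeta w$, so $e$ is not an exit. Hence $\hat\pi_n$ is optimal. ∎
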